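# Harmonic Design of Randomized Control Trials with Near-Optimal Certificates on Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage randomized controlled trial (RCT) can certify a treatment by reporting it together with a high-probability lower bound on its effect. Cortes-Gomez, Raman, Singh and Wilder argue that the best way to prune treatments between the stages is to keep the top $k$, where $k$ depends on the unknown effects. We show that one fixed design is near-optimal on every instance, and not only among pruning policies. It gives the treatment of first-stage rank $j$ a share of the second stage proportional to $1/j$. With $n$ treatments, its certificate falls short of the best effect by at most $O(\log n)$ times the shortfall of any label-symmetric two-stage design, even one tuned to the true effects. No design improves on the order of this factor. For pruning policies the best possible factor is $n^{1/4\pm o(1)}$, and on some instances our design beats even the optimally tuned symmetric top-$k$ policy by a factor of $n^{0.15}$. We also give a polynomial-time $O(\log n)$ guarantee for arbitrarily correlated priors.

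## 1 Introduction

An RCT with many treatments is often run to justify adopting one of them. What matters is then the size of the effect that can be guaranteed for the chosen treatment. A single-stage trial spreads its sample too thinly for this purpose, while a fully sequential trial is impractical when outcomes arrive slowly.

Cortes-Gomez et al. [1] propose a compromise: sample all arms uniformly, discard some, and sample the survivors uniformly. Their main theorem says that for each vector of means, some top-$k$ policy is optimal among these pruning policies. This leaves two questions open. The optimal $k$ depends on the unknown means, so can a single design do nearly as well on all instances? And how much is lost by insisting on pruning in the first place?

We answer both in terms of the *shortfall*, the expected distance from the certificate to the best mean. There are three contributions.

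First, we give a design that needs only the first-stage ranking. On every instance its shortfall is within $O(\log n)$ of that of the best symmetric two-stage design for that instance (Theorem 1). The competitor may use any second-stage allocation and any valid certificate. We prove a matching lower bound (Theorem 2), so for Gaussian outcomes and comparable stage sizes the price of not knowing the means is $\Theta(\log n)$.

Second, we show that pruning is polynomially suboptimal (Theorem 3). No rule for choosing $k$ from data, including sample splitting, is within $n^{1/4-o(1)}$ of our design on all instances, and this exponent is tight. Even knowing the means up to relabeling does not remove the polynomial loss.

Third, we extend the $O(\log n)$ guarantee to arbitrary priors, given posterior samples (Theorem 4).

### 1.1 Related work

The closest work is [1]; we refer to the statements in its October 2024 version. The optimality of keeping the empirically best arms among symmetric rules is classical for exponential families [2, 3, 4], and Gupta and Miescke [5] treat multi-stage elimination. Our Lemma 2 is a case of that theory. Those results say which arms to keep once their number is given. We are not aware of an earlier instance-wise guarantee for certificates against all two-stage allocations.

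Allocating in inverse proportion to rank is also an existing idea. It underlies Successive Rejects [6] and is explicit in the algorithm P1 [7], both of which adapt many times and aim to identify the best arm. Logarithmic prices of adaptation for identification appear in [8, 9], and our proof of Theorem 2 shares their use of a pigeonhole argument over many scales. The benefit of having many good arms is studied in [10, 11]. The impossibility of adapting to their number, for cumulative regret, is shown in [12, 13, 14], and Theorem 3(b) is in that spirit. Demonstration experiments [15] use sequential sampling to test whether some treatment is effective. None of these works determines the best instance-wise guarantee of a two-stage certificate.

Our lower bounds use standard tools: change of measure [16] and second-moment bounds for sparse mixtures [17].

## 2 Two-Stage RCTs with General Allocations

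### 2.1 Problem Formulation

There are $n\ge2$ arms with independent outcomes and means $\mu=(\mu_1,\dots,\mu_n)$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. The budget is $T=s_1+s_2$.

The first stage samples each arm $m=s_1/n$ times, where $m$ is an integer, and produces data $X$. The ranking $\sigma$ lists the arms by decreasing empirical mean $\bar X_i$, with ties broken at random. A possibly randomized *design* $\pi$ then chooses counts $N=(N_1,\dots,N_n)$ with $\sum_iN_i\le s_2$. It observes the second-stage data, with empirical means $\bar Y_i$, and reports an arm $I$ and a number $l$.

Throughout, $\delta\le1/10$, $\lambda=\log(1/\delta)$ and $s_2\ge\max\{4n,\lambda\}$. For a vector $w$ and a set $G$ of arms, $w(G)=\sum_{i\in G}w_i$.

**Definition 1. Valid design.** A design is valid if $P_\mu(l>\mu_I\mid X,N)\le\delta$ for every $\mu$ in the outcome model and every value of $(X,N)$. We then call $l$ a certificate.

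As in [1], coverage is thus supplied by the second stage. Proposition 1 treats designs that have only unconditional coverage.

**Definition 2. Shortfall.** The loss of a design is $L=\mu^*-\min\{l,\mu_I\}$, and its shortfall is $R_\mu(\pi)=E_\mu L$.

Minimizing the shortfall is the same as maximizing the expected certificate, except that an overstated certificate earns only the true mean. Without this cap, a design could profit by reporting a huge number with probability $\delta$.

**Definition 3. Benchmark.** A design is *symmetric* if relabeling the arms only relabels its allocation and its reported arm, in distribution. Let $R^*_\mu$ be the infimum of $R_\mu(\pi)$ over valid symmetric designs.

The infimum is taken separately for each $\mu$. The benchmark may therefore be tuned to the exact list of means, although it does not know which arm has which.

### 2.2 Certificate estimation

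A *pruning policy* chooses a nonempty set $S$ from the first-stage data and samples each of its arms $\lfloor s_2/|S|\rfloor$ times. It reports the arm of $S$ with the largest $\bar Y_i$, and $l=\bar Y_I-c(|S|)$. A *top-$k$ policy* takes $S=\{\sigma_1,\dots,\sigma_{k(X)}\}$.

The penalty used in [1] gives coverage for a fixed arm. Coverage for the reported arm needs a correction for selection. We allow any penalty that makes the policy valid. For 1-sub-Gaussian outcomes, one such choice is
$$c(k)=\sqrt{2\log(k/\delta)/\lfloor s_2/k\rfloor}.\tag{1}$$

The top-$k$ theorem of [1] needs two qualifications. Policies must be symmetric, since otherwise one can simply keep the best arm by name. Also, its hypothesis of first-order stochastic dominance is not sufficient. Let arm 1 be uniform on $\{1/4,3/4\}$, let arm 2 be uniform on $\{0,1/2\}$, and let $m=1$. A symmetric policy can always keep just arm 1, by recognizing its support. After observing $(1/4,1/2)$, a top-$k$ policy must keep arm 2 alone or both arms. For large $s_2$, both choices are strictly worse under the objective of [1]. Assumption 1 below covers the two outcome models that [1] gives as examples.

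## 3 Finding near-optimal designs for Two-Stage RCTs

### 3.1 Designing Harmonic Allocations

A top-$k$ policy gives $s_2/k$ samples to each of the first $k$ arms. By giving about $s_2/(j\log n)$ samples to the arm of rank $j$, we can imitate all top-$k$ policies at once. Let $H_n=\sum_{j\le n}1/j$.

**Algorithm 1 (Harmonic design).**

1. **Input:** a ranking $\tau$ of the arms, chosen before the second stage.
2. Sample arm $\tau_j$ exactly $N_{\tau_j}=\lceil s_2/(2jH_n)\rceil$ times, for $j=1,\dots,n$.
3. Set $l_j=\bar Y_{\tau_j}-\omega_j$, where $\omega_j=\sqrt{2\log(2j^2/\delta)/N_{\tau_j}}$.
4. **Return** the largest $l_j$ and its arm.

We write $\pi_H$ for this design with $\tau=\sigma$. Define
$$\rho=\sqrt{\frac{H_n\log(2n^2/\delta)}{\log(1/\delta)}},\qquad \psi(\tau)=\min_j\max\Big\{\Delta_{\tau_j},\sqrt{j\lambda/s_2}\Big\}.$$
We always have $\rho=O(\log n)$, and $\rho=\Theta(\log n/\sqrt\lambda)$ when $\delta\ge1/n$.

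**Lemma 1.** For arbitrary 1-sub-Gaussian outcomes, Algorithm 1 respects the budget and is valid. Its shortfall is at most
$$E\min_j\Big[\Delta_{\tau_j}+2\rho\sqrt{j\lambda/s_2}\Big]+\delta\sqrt{H_n/s_2}\ \le\ 3\rho\,E\psi(\tau).$$

The minimum is inside the expectation. So, with no dominance assumption, $\pi_H$ is within a factor $O(\rho)$ of the omniscient policy of [1], which picks $k$ after seeing both the ranking and the true means. To compete with all designs, we must show that none can do much better than $E\psi(\sigma)$.

**Assumption 1.** One of the following holds.

- The outcomes are $\mathcal N(\mu_i,1)$. In this case put $\kappa=6$.
- The outcomes are Bernoulli, and $\eta\le\mu^*\le1-\eta$ for some $\eta>0$. In this case put $\kappa=12/\eta$.

The design does not need to know $\eta$.

**Lemma 2 (classical [2, 3, 4]).** Under Assumption 1, let $G=\{i:\mu_i>y\}$ for some $y$. Let $S$ be a set of at most $k$ arms, chosen by a symmetric randomized rule from $X$. Then
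$$P_\mu\big(\{\sigma_j:j\le k\}\cap G=\emptyset\big)\le P_\mu(S\cap G=\emptyset).$$

For $t>0$, let $G_t=\{i:\Delta_i<t\}$ and $k_t=\lfloor s_2t^2/\lambda\rfloor$. Let $b=1$ if all means lie in $[0,1]$, and $b=\infty$ otherwise, so that $\psi(\tau)\le b$ for every ranking. For $w\ge0$ with total mass at most one, define
$$\Gamma(w,\mu)=\int_0^b\exp\big(-k_t\,w(G_t)\big)\,dt.$$

**Lemma 3.** Under Assumption 1, every valid design satisfies $E_\mu\Gamma(N/s_2,\mu)\le\kappa R_\mu(\pi)$.

The idea is that a certificate within $t$ of $\mu^*$ needs about $\lambda/t^2$ samples *in total* on the arms of $G_t$, however it pools them. If a design spends that many, then about $k_t$ arms drawn at random from its allocation are likely to include one from $G_t$. By Lemma 2, the top $k_t$ arms are at least as likely to include one. This turns any design into a statement about the ranking, and gives our main result.

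**Theorem 1.** Under Assumption 1, for every $\mu$,
$$\kappa^{-1}E\psi(\sigma)\le R^*_\mu\le R_\mu(\pi_H)\le3\rho\,E\psi(\sigma).$$
In particular $R_\mu(\pi_H)\le3\kappa\rho\,R^*_\mu$. For Gaussian outcomes the factor is $18\rho$.

Compared with the top-$k$ theorem, the design no longer depends on $\mu$, and the competitors are no longer restricted to pruning. The factor paid for this is unavoidable.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let the outcomes be Gaussian, let $s_1\le Bs_2$, and let $n\ge n_0(B)$. For every design $\pi$, valid or not, there is a $\mu$ with
$$R_\mu(\pi)\ge c\,\frac{\log n}{\sqrt{\log(1/\delta)}}\,R^*_\mu.$$

In this setting the optimal instance-wise factor is therefore $\Theta\big(\log n/\sqrt{\log(1/\delta)}\big)$ for all $\delta\in[1/n,1/10]$, and $\pi_H$ attains it. One factor of $\sqrt{\log n}$ comes from hedging over the unknown fraction of good arms. The other comes from having to pick a good arm out of many.

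Designs that also draw on the first stage for coverage, such as the single-stage trial, obey a similar comparison in probability.

**Proposition 1.** Let the outcomes be Gaussian, and let $\pi$ be symmetric with $P_\mu(l>\mu_I)\le\delta$ for all $\mu$. Then for all $\mu$ and $t>0$,
$$P_\mu\Big(L_{\pi_H}\le6\rho\lambda^{3/2}\sqrt{T/s_2}\;t\Big)\ge P_\mu(L_\pi<t)-8\delta.$$

### 3.2 The Cost of Pruning

One might hope to obtain Theorem 1 from a top-$k$ policy with a well-chosen $k$. This fails by a polynomial factor.

**Theorem 3.** Let the outcomes be Gaussian, fix $\delta$ and $B\ge1$, and suppose $s_2/B\le s_1\le Bs_2$. The following hold for all large $n$.

**(a)** There is a $\mu$ at which every valid symmetric pruning policy, even one tuned to $\mu$, has $R_\mu(\pi)\ge n^{0.15}R_\mu(\pi_H)$.

**(b)** For every valid pruning policy $\pi$, there are a $\mu$ and a data-independent $k$ such that
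$$R_\mu(\pi)\ge n^{1/4-o(1)}\max\{R_\mu(\pi_H),\,R_\mu(\text{top-}k)\},$$
where top-$k$ uses penalty (1).

**(c)** The top-$\lceil\sqrt n\rceil$ policy with penalty (1) has shortfall at most $n^{1/4+o(1)}R^*_\mu$ for every $\mu$.

Part (a) holds because the rank of the best arm can be heavy-tailed. A pruning policy must widen every confidence interval to insure against a poor rank, whereas $\pi_H$ pays only when the rank is actually poor. Part (b) holds because the first stage cannot tell equal arms from arms among which a fraction of order $n^{-1/2}$ is better. Under penalty (1), parts (a) and (b) also hold without the cap in Definition 2; see the remark after Lemma 6.

### 3.3 Incorporating Priors

Let $\mathcal P$ be any joint prior on $[0,1]^n$ under which Assumption 1 holds almost surely with a common $\kappa$. Write $R_{\mathcal P}(\pi)=E_{\mu\sim\mathcal P}R_\mu(\pi)$, and let $R^*_{\mathcal P}$ be its infimum over all valid designs, symmetric or not.

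The empirical ranking need not be a good one under such a prior. However, $\Gamma$ is convex in $w$, so we can learn a ranking. Run projected stochastic gradient descent on $w\mapsto E[\Gamma(w,\mu)\mid X]$ over the simplex, using $2ns_2^3$ posterior samples, and let $\hat w$ be the average iterate. Draw $s_2$ arms independently from $\hat w$, list them in order of first appearance, and append the remaining arms. Let $\hat\pi$ be Algorithm 1 with this ranking.

**Theorem 4.** The design $\hat\pi$ is valid, uses a number of operations polynomial in $n$ and $s_2$, and satisfies $R_{\mathcal P}(\hat\pi)\le6\kappa\rho\,R^*_{\mathcal P}$.

The Bayesian guarantee stated in [1] is a $1-1/e-\epsilon$ approximation of the best pruning policy's certificate. It allows a constant fraction of the effect to be lost at any sample size. Theorem 4 bounds the loss by a multiple of the optimal shortfall instead. It is the stronger guarantee when $\kappa\rho R^*_{\mathcal P}$ is small compared with the optimal certificate. Because it measures a different ratio, it does not conflict with the hardness result stated in [1].

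## 4 Conclusion and Limitations

A second stage allocated in inverse proportion to first-stage rank is within $O(\log n)$ of the best symmetric two-stage design on every instance. This order is optimal, while pruning loses a polynomial factor. The design adapts only once and has no tuning parameter.

All designs we compare use a uniform first stage of the same size, and we do not optimize that stage. Theorems 2 and 3 concern Gaussian outcomes and large $n$. Our constants are not optimized and we report no experiments, so we make no claim about which design is better with only a few arms. We do not know whether the factor in Theorem 4 is optimal for polynomial-time algorithms.

## A Proofs

### A.1 Proof of Lemma 1

The design uses at most $s_2/2+n\le s_2$ samples. Condition on $X$ and $\tau$, and put $\delta_j=\delta/(2j^2)$. The sub-Gaussian tail bound gives, for $u\ge0$,
$$P(l_j>\mu_{\tau_j}+u)\le\delta_j\exp(-N_{\tau_j}\omega_ju).$$
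Validity follows by taking $u=0$, since $\sum_j\delta_j\le\delta$. Integrating over $u$ and using $\log(1/\delta_j)\ge2$ gives
$$E(l-\mu_I)_+\le\sum_j\frac{\delta_j}{2\sqrt{N_{\tau_j}}}\le\frac\delta4\sqrt{\frac{2H_n}{s_2}}\sum_jj^{-3/2}\le\delta\sqrt{\frac{H_n}{s_2}}.$$

Next, $L=\mu^*-l+(l-\mu_I)_+$ and $El\ge\max_j(\mu_{\tau_j}-\omega_j)$. Since $\omega_j\le2\rho\sqrt{j\lambda/s_2}$, the first bound follows.

For the second bound, $\psi(\tau)\ge\sqrt{\lambda/s_2}$ and $\rho\ge\sqrt{H_n}\ge\sqrt{3/2}$. The first bound is therefore at most $(1+2.1\rho)E\psi(\tau)\le3\rho\,E\psi(\tau)$. ∎

### A.2 Proof of Lemma 2

We include the standard exchange argument. Assume $k<n$, since otherwise there is nothing to prove. Let $\nu$ range over the $n!$ rearrangements of $\mu$, and let $p_\nu(x)$ be the first-stage likelihood. Say that a set *hits* $\nu$ if it contains an $i$ with $\nu_i>y$.

A symmetric rule has the same hitting probability under every $\nu$. It therefore suffices to show that, for each $x$, the top $k$ arms maximize
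$$W(S)=\sum_\nu p_\nu(x)\,\mathbf 1\{S\text{ hits }\nu\}$$
over $|S|\le k$. As $W$ is monotone, take $|S|=k$.

Suppose $j\in S$, $i\notin S$ and $\bar x_i\ge\bar x_j$, and let $S'=(S\setminus\{j\})\cup\{i\}$. If $S$ hits $\nu$ and $S'$ does not, then $\nu_j>y\ge\nu_i$. Swapping these two entries is a bijection onto the rearrangements hit by $S'$ but not by $S$. Gaussian and Bernoulli samples have monotone likelihood ratio in the sample mean, so the swap does not decrease $p_\nu(x)$. Hence $W(S')\ge W(S)$. Repeated exchanges lead to the top $k$ arms. ∎

### A.3 Proof of Lemma 3

Condition on $(X,N)$, and let
$$r=\sup\{t>0:t^2N(G_t)\le\lambda\}.$$
Then $r\ge\sqrt{\lambda/s_2}$. For $t>r$, monotonicity of $G_t$ gives $N(G_t)\ge\lambda/r^2$, and also $k_t\ge s_2t^2/(2\lambda)$. If $r$ is finite, it follows that
$$\Gamma(N/s_2,\mu)\le r+\int_r^\infty e^{-t^2/(2r^2)}dt\le\tfrac32r.$$
Since $\Gamma\le b$ as well, in all cases
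$$\Gamma(N/s_2,\mu)\le\tfrac32\min\{b,r\}.\tag{2}$$

Now fix $0<t<\min\{b,r\}$. Let $\beta=1/2$ in the Gaussian case and $\beta=\eta/4$ in the Bernoulli case, so that $\kappa=3/\beta$. Put $v=\mu^*-\beta t$ and $\mu'_i=\min\{\mu_i,v\}$.

Only arms in $G_t$ are changed, and each has Kullback–Leibler divergence at most $t^2/8$ per sample. This is immediate for Gaussians. For Bernoulli outcomes, $t<1$ gives $v(1-v)\ge\frac34\mu^*(1-\mu^*)\ge3\eta/8$. The divergence is then at most $(\beta t)^2/(v(1-v))\le t^2/12$.

The conditional laws of the output under $\mu$ and $\mu'$ thus have divergence at most $t^2N(G_t)/8\le\lambda/8$. Under $\mu'$, validity gives the event $\{l>v\}$ probability at most $\delta$. If it had probability at least $1/2$ under $\mu$, data processing would make the divergence at least
$$\tfrac12\log\frac1{4\delta}>\frac\lambda8,$$
where we used $\delta\le1/10$. This is a contradiction.

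So $L\ge\beta t$ with conditional probability at least $1/2$. As $L\ge0$, letting $t$ increase gives $E[L\mid X,N]\ge\frac\beta2\min\{b,r\}$. Combine this with (2) and take expectations. ∎

### A.4 Proof of Theorem 1

Let $\pi$ be valid and symmetric, and put $w=N/s_2$. Fix $t>0$, and make $k_t$ independent draws, each returning arm $i$ with probability $w_i$ and nothing with the remaining probability. This is a symmetric rule for choosing at most $k_t$ arms. It misses $G_t$ with probability at most $E\exp(-k_tw(G_t))$.

If one of the top $k_t$ arms lies in $G_t$, then $\psi(\sigma)\le t$. Lemma 2 therefore gives
$$P(\psi(\sigma)>t)\le E\exp(-k_tw(G_t)).$$
Integrating over $(0,b)$ and applying Lemma 3 yields $E\psi(\sigma)\le\kappa R_\mu(\pi)$. This proves the first inequality. The second holds because $\pi_H$ is valid and symmetric, and the third is Lemma 1. ∎

### A.5 Two Gaussian lemmas

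In A.5–A.8 the outcomes are Gaussian. We write $x_i=\sqrt m\,\bar X_i$, and $P_0$ for the law under $\mu=0$. The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $\bar\Phi$.

**Lemma 4.** Fix a design, and let $V=\sum_i(m+N_i)(\mu_i-\mu_i')^2$. If $V\le v$ on an event $A$, then for every $q>1$,
$$P_\mu(A)\le e^{(q-1)v/2}P_{\mu'}(A)^{1-1/q}.$$

*Proof.* Let $\Lambda=dP_\mu/dP_{\mu'}$ on the whole trial. The variable $\Lambda^qe^{-q(q-1)V/2}$ is the likelihood ratio of $\mu'+q(\mu-\mu')$ against $\mu'$, so it has mean one under $\mu'$. Hence $E_{\mu'}[\Lambda^q\mathbf 1_A]\le e^{q(q-1)v/2}$. Apply Hölder's inequality to $P_\mu(A)=E_{\mu'}[\Lambda\mathbf 1_A]$. ∎

Let $Q_{p,g}$ be the prior $\mu_i=g(\xi_i-p)$, where the $\xi_i$ are independent Bernoulli$(p)$ variables. Call arm $i$ *good* if $\xi_i=1$.

**Lemma 5.** Let $p\le1/2$ and $a=g\sqrt m$. Suppose $a\log n\to0$ and $np^2a^4\to0$. Then:

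(i) the marginal law of $X$ under $Q_{p,g}$ is within $o(1)$ of $P_0$ in total variation;

(ii) with probability $1-o(1)$, $P(\xi_i=1\mid X)\le2p$ for all $i$.

*Proof.* Let $\xi,\xi'$ be independent Bernoulli$(p)$ variables. Using $e^z\le1+z+z^2$ for $|z|\le1$, the chi-square divergence from $P_0$ satisfies
$$1+\chi^2=\big(Ee^{a^2(\xi-p)(\xi'-p)}\big)^n\le(1+a^4p^2)^n\to1.$$
This proves (i).

The likelihood ratio of $\xi_i=1$ against $\xi_i=0$ is $e^{ax_i-a^2(1-2p)/2}\le e^{ax_i}$. So the posterior probability is at most $p\max\{1,e^{ax_i}\}$. Since $\max_ix_i\le\log n$ with probability $1-o(1)$, (ii) follows. ∎

### A.6 Proof of Theorem 2

**Step 1: some scale is neglected.** Let $\mathcal K$ be the set of powers of two in $[n^{3/5},n^{4/5}]$. For large $n$, $|\mathcal K|\ge\frac14\log n$. Put $\gamma=1/80$, and for $k\in\mathcal K$ define
$$g_k=\gamma\log n\sqrt{k/s_2},\qquad h_k=\frac{\log n}{8g_k^2}=\frac{s_2}{8\gamma^2k\log n},\qquad M_k=\#\{i:N_i\ge h_k\}.$$
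The $h_k$ form a geometric sequence with ratio $1/2$, so
$$\sum_kh_kM_k=\sum_i\sum_{k:\,h_k\le N_i}h_k\le2s_2.$$
Equivalently, $\sum_kM_k/k\le16\gamma^2\log n$. Hence some $k\in\mathcal K$ has $E_0M_k\le64\gamma^2k=k/100$.

Fix this $k$, write $g=g_k$, $h=h_k$ and $p=1/k$, and draw $\mu$ from $Q_{p,g}$. We have $a^2\le Bk\log^2n/n$, so Lemma 5 applies.

**Step 2: $\pi$ usually reports an arm that is not good.** By Markov's inequality and Lemma 5(i), $P(M_k>k/10)\le0.1+o(1)$. Given $X$, the allocation is independent of $\mu$. Lemma 5(ii) then shows that some good arm receives at least $h$ samples with probability at most
$$0.1+(k/10)\cdot2p+o(1)=0.3+o(1).$$

For the other arms, let $A_i=\{I=i,\ N_i<h\}$. On $A_i$ we have $(m+N_i)g^2\le1+\frac18\log n$. Apply Lemma 4 with $q=2$ to two instances that differ only in $\xi_i$, and average over the other coordinates using Jensen's inequality. This gives
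$$P(A_i\mid\xi_i=1)\le\sqrt e\,n^{1/16}P(A_i\mid\xi_i=0)^{1/2}\le\sqrt{2e}\,n^{1/16}P(A_i)^{1/2}.$$
The $A_i$ are disjoint, so Cauchy–Schwarz gives
$$\sum_iP(A_i,\ \xi_i=1)\le\sqrt{2e}\,p\,n^{1/16}\sqrt n\le3n^{9/16-3/5}\to0.$$

Thus $I$ is good with probability at most $0.3+o(1)$. A good arm exists with probability $1-o(1)$. For large $n$, the prior average of $R_\mu(\pi)$ is therefore at least $g/2$.

**Step 3: a tuned design does much better.** Order the arms uniformly at random, and let $K=\lceil2k\log\log n\rceil\le n$. Give the arm in position $j\le K$ two independent batches, each of size
$$u_j=\Big\lceil\frac{s_2k}{4(k+j)^2}\Big\rceil.$$
This uses at most $s_2/2+2n\le s_2$ samples. Let $J$ be the first position whose first-batch mean exceeds $g(1/2-p)$, with $J=1$ if there is none. Report that arm, with $l$ equal to its second-batch mean minus $\sqrt{2\lambda/u_J}$. This design is symmetric, and it is valid for every $\mu$ because the second batch plays no part in the selection.

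The threshold misclassifies position $j$ with probability at most $e^{-u_jg^2/8}$. Moreover,
$$u_jg^2\ge\frac{\gamma^2k^2\log^2n}{4(k+K)^2}=\Omega\Big(\frac{\log^2n}{(\log\log n)^2}\Big).$$
Let $F$ be the event that some position is misclassified or that none of the first $K$ arms is good. For large $n$,
$$P(F)\le1/n+e^{-K/k}\le2/\log^2n.$$
Outside $F$, the index $J$ is the position of the first good arm. So $EJ\le k+KP(F)\le2k$ and $E\Delta_I\le gP(F)\le\sqrt{k/s_2}$.

Since $L=\Delta_I+(\mu_I-l)_+$, the average shortfall of this design is at most
$$\sqrt{k/s_2}+(\sqrt{2\lambda}+1)\frac{2(k+EJ)}{\sqrt{s_2k}}\le14\sqrt{\lambda k/s_2}.$$
This also bounds the prior average of $R_\mu^*$. Comparing with Step 2, some $\mu$ in the support of the prior has
$$R_\mu(\pi)\ge\frac{\gamma\log n}{28\sqrt\lambda}\,R_\mu^*.\qquad∎$$

### A.7 Proof of Proposition 1

Let $M_i=m+N_i$ and $\mu_i'=\min\{\mu_i,\mu^*-t\}$. The event
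$$A=\{l>\mu^*-t,\ t^2M(G_t)\le1/\lambda\}$$
has $P_{\mu'}(A)\le\delta$. Lemma 4 with $q=\lambda$ and $v=1/\lambda$ gives $P_\mu(A)\le e^{3/2}\delta\le5\delta$. Hence
$$P_\mu\big(t^2M(G_t)>1/\lambda\big)\ge P_\mu(L_\pi<t)-5\delta.$$
If $\lambda Tt^2\le1$, the left side is zero and the claim is trivial.

Otherwise let $k=\lceil\lambda^2Tt^2\rceil\le2\lambda^2Tt^2$, and draw $k$ arms from $M/T$ as in A.4. When $t^2M(G_t)>1/\lambda$, the draws miss $G_t$ with probability at most $e^{-\lambda}=\delta$. By Lemma 2, the top $k$ arms meet $G_t$ with probability at least $P_\mu(L_\pi<t)-6\delta$.

Under $\pi_H$, with probability at least $1-2\delta$ we have $|\bar Y_{\sigma_j}-\mu_{\sigma_j}|\le\omega_j$ for all $j$. On both events,
$$L_{\pi_H}\le t+4\rho\sqrt{k\lambda/s_2}\le6\rho\lambda^{3/2}\sqrt{T/s_2}\;t.\qquad∎$$

### A.8 Proof of Theorem 3

**Lemma 6.** There is an absolute $c_0>0$ such that every valid pruning policy satisfies, for every $\mu$,
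$$E[L\mid X,S]\ge\max\Big\{\min_{i\in S}\Delta_i,\ c_0\sqrt{\frac{|S|}{s_2\log n}}\Big\}.$$
For fixed $k$, the top-$k$ policy with penalty (1) has shortfall at most $E\min_{j\le k}\Delta_{\sigma_j}+2c(k)$.

*Proof.* Clearly $L\ge\min_{i\in S}\Delta_i$. Let $k=|S|$ and $\epsilon=\lfloor s_2/k\rfloor^{-1/2}$. The variable $W=\max_{i\in S}(\bar Y_i-\mu_i)/\epsilon$ is the maximum of $k$ independent standard normals.

Its density $k\varphi\Phi^{k-1}$ is at most $D=1+\sqrt{2\log n}$. For $z\ge\sqrt{2\log k}$ this follows from $k\varphi(z)\le1$. For smaller $z$, it follows from $\varphi(z)\le(1+z_+)\bar\Phi(z)$ and $k\bar\Phi\Phi^{k-1}\le1$.

Validity at $\mu=0$ gives $P(\epsilon W\le c(k))\ge0.9$. So $\epsilon W\le c(k)-0.4\epsilon/D$ with probability at least $1/2$. As $l\le\mu^*+\epsilon W-c(k)$, the conditional shortfall is at least $0.2\epsilon/D$. This proves the lower bound.

For the upper bound, argue as in A.1. Given $S$, we have $El\ge\max_{i\in S}\mu_i-c(k)$ and $E(l-\mu_I)_+\le\delta\epsilon/2\le c(k)$. ∎

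*Remark.* Under penalty (1), the inequality $EW\le\sqrt{2\log k}$ gives
$$E[\mu^*-l\mid X,S]\ge\min_{i\in S}\Delta_i+\epsilon\Big(\sqrt{2\log(k/\delta)}-\sqrt{2\log k}\Big).$$
So the same lower bound holds without the cap. Removing the cap can only improve our upper bounds.

**Part (a).** Let $\ell=\sqrt{2\log n}$, $A=0.99\ell$ and $\mu=(A/\sqrt m,0,\dots,0)$. The gap is $n^{1/2+o(1)}/\sqrt{s_2}$.

We first bound the shortfall of $\pi_H$. Let $J$ be the rank of arm 1. Then $E[J\mid x_1]\le1+n\bar\Phi(x_1)$. Use $\bar\Phi(z)\le e^{-\theta z+\theta^2/2}$ with $\theta=2A/3$, together with $x_1\sim\mathcal N(A,1)$, to obtain
$$E\sqrt J\le1+\sqrt n\,e^{-\theta A/2+3\theta^2/8}=1+\sqrt n\,e^{-A^2/6}=1+n^{0.1733}.$$
Since $\psi(\sigma)\le\sqrt{J\lambda/s_2}$, Lemma 1 gives $R_\mu(\pi_H)\le n^{0.1733+o(1)}/\sqrt{s_2}$.

Now take a valid symmetric pruning policy, and let $\mathcal E=\{|S|>n^{0.66}\}$. For $u\in\{0.58\ell,A\}$ we have $\bar\Phi(u)=e^{-u^2/2}n^{-o(1)}$ and $n\bar\Phi(u)\to\infty$. Under $P_0$, the count $\#\{i:x_i\ge u\}$ divided by its mean therefore tends to one in $L^2$. By symmetry,
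$$P_0(\mathcal E,\ x_1\ge u)=\tfrac1nE_0\big[\mathbf 1_{\mathcal E}\,\#\{i:x_i\ge u\}\big]=\bar\Phi(u)\big(P_0(\mathcal E)+o(1)\big),\tag{3}$$
and likewise for $\mathcal E^c$. On $\{x_1\ge u\}$, the first-stage likelihood ratio of $\mu$ against $0$ is at least $e^{Au-A^2/2}$.

*Case 1: $P_0(\mathcal E)\ge1/2$.* Taking $u=A$ in (3) gives $P_\mu(\mathcal E)\ge n^{-o(1)}$. Lemma 6 then gives $R_\mu(\pi)\ge n^{0.33-o(1)}/\sqrt{s_2}$.

*Case 2: $P_0(\mathcal E)<1/2$.* Take $u=0.58\ell$. By symmetry, $P_0(\mathcal E^c,\ 1\in S)\le n^{-0.34}$. This is $o(\bar\Phi(u))$, because $0.58^2<0.34$. Hence, by (3),
$$P_\mu(1\notin S)\ge e^{Au-A^2/2}\,\bar\Phi(u)\big(\tfrac12-o(1)\big)=n^{-0.41^2-o(1)}.$$
Multiplying by the gap gives $R_\mu(\pi)\ge n^{0.3319-o(1)}/\sqrt{s_2}$.

In both cases the ratio is at least $n^{0.1567-o(1)}$, uniformly over policies. This exceeds $n^{0.15}$ for large $n$.

**Part (b).** Suppose first that $P_0(|S|>\sqrt n)\ge1/2$. At $\mu=0$, Lemma 6 gives $R_0(\pi)\ge n^{1/4-o(1)}/\sqrt{s_2}$. Both $\pi_H$ and top-1 have shortfall at most $n^{o(1)}/\sqrt{s_2}$ there, so we are done.

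Otherwise, draw $\mu$ from $Q_{p,g}$ with
$$p=\frac1{10\sqrt n},\qquad g=\frac1{\sqrt m\log^2n}=\frac{n^{1/2-o(1)}}{\sqrt{s_2}}.$$
Lemma 5 applies. With probability at least $1/2-o(1)$, we have $|S|\le\sqrt n$ and every arm has posterior probability at most $2p$ of being good. In that case $S$ contains no good arm with conditional probability at least $0.8$. A good arm exists with probability $1-o(1)$, so the average shortfall of $\pi$ is at least $g/3$.

Let $k=\lceil p^{-1}\log n\rceil\le n$. Apply Lemma 2 to a uniformly random set of $k$ arms and average over the prior. The top $k$ arms contain no good arm with probability at most $(1-p)^k\le1/n$. By Lemmas 1 and 6, the sum of the average shortfalls of $\pi_H$ and top-$k$ is at most
$$2g/n+n^{1/4+o(1)}/\sqrt{s_2}.$$
Comparing the two averages gives the required $\mu$.

**Part (c).** Let $k=\lceil\sqrt n\rceil$, $t=\sqrt{k\lambda/s_2}$ and $\psi=\psi(\sigma)$. If $\psi\le t$, the rank attaining $\psi$ is at most $k$, so $\min_{j\le k}\Delta_{\sigma_j}\le\psi$.

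In any case, $\Delta_{\sigma_1}\le2\max_i|\bar X_i-\mu_i|$. With $D=4\sqrt{\log n/m}$, Gaussian tail bounds give
$$E(\Delta_{\sigma_1}-D)_+\le\frac4{n\sqrt m}=O(s_2^{-1/2}).$$
Markov's inequality gives $P(\psi>t)\le E\psi/t$. By Lemma 6, the shortfall is therefore at most
$$(1+D/t)E\psi+O(s_2^{-1/2})+2c(k).$$
Here $D/t=n^{1/4+o(1)}$ and $c(k)=n^{1/4+o(1)}s_2^{-1/2}$. Finally, $s_2^{-1/2}\le E\psi\le6R^*_\mu$ by Theorem 1. ∎

### A.9 Proof of Theorem 4

Validity follows from Lemma 1. Here $b=1$. Let $F_X(w)=E[\Gamma(w,\mu)\mid X]$, a convex function on the simplex.

A posterior draw gives the unbiased gradient $\nabla_w\Gamma(w,\mu)$. Its norm is at most $s_2\sqrt n$, because $k_t\le s_2$ for $t\le1$. It can be computed in polynomially many operations, since the integrand is piecewise constant in $t$ with at most $n+s_2$ breakpoints.

We use the standard guarantee for projected stochastic gradient descent [18]. Suppose the function is convex, the domain is convex with diameter $D$, and the unbiased gradients have norm at most $G$. Then, with step size $D/(G\sqrt d)$, the average of $d$ iterates has expected suboptimality at most $DG/\sqrt d$. With $D=\sqrt2$, $G=s_2\sqrt n$ and $d=2ns_2^3$, this bound equals $s_2^{-1/2}$.

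Let $\tau$ be the ranking drawn from $\hat w$. For $t\le1$, if one of the first $k_t$ draws lies in $G_t$, then that arm has rank at most $k_t$ and $\psi(\tau)\le t$. Given $X$, the vector $\hat w$ and the draws are independent of the true $\mu$. Integrating over $t$ gives
$$E\psi(\tau)\le EF_X(\hat w)\le E\min_wF_X(w)+s_2^{-1/2}.$$

Now let $\pi$ be any valid design. Its allocation is also independent of $\mu$ given $X$, and $\Gamma$ is nonincreasing in $w$. By Lemma 3,
$$E\min_wF_X(w)\le E\,\Gamma(N/s_2,\mu)\le\kappa R_{\mathcal P}(\pi).$$
Moreover $\Gamma\ge\sqrt{\lambda/s_2}$, because $k_t=0$ below that value of $t$. So $s_2^{-1/2}\le\kappa R_{\mathcal P}(\pi)$ as well.

Therefore $E\psi(\tau)\le2\kappa R^*_{\mathcal P}$, and Lemma 1 gives $R_{\mathcal P}(\hat\pi)\le6\kappa\rho\,R^*_{\mathcal P}$. ∎
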